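# The Price of Good Coverage Is Additive: Tight Bounds for Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Krishnamurthy, Simchowitz and Yu (2020) solve reward-free reinforcement learning by covering every significant state and then evaluating every policy accurately. We determine how far each step can be improved. On tabular episodic MDPs where their coverage condition can be met with ratio $C$, planning for all rewards requires $\Omega((H^3SA+H^2SC)/\epsilon^2)$ episodes. We match this bound, up to logarithms and a lower-order term, without knowing $C$. Evaluating all policies is harder, by a factor as large as $\min\{S,H\}$: even for one known reward, it requires $\Omega(H^3S\min\{C,SA\}/\epsilon^2)$ episodes.

With a generative model, the two tasks cost $\tilde\Theta(H^3SA(H+S)/\epsilon^2)$ and $\tilde\Theta(H^4S^2A/\epsilon^2)$ queries. Thus, once $H\ge S$, planning for all rewards costs no more than planning for one, up to logarithms. We also show that exploration by goal-reaching policies costs $\tilde\Theta(H^4S^2A/\epsilon^2)$ episodes in the worst case.

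## 1 Introduction

In reinforcement learning (RL), data must often be gathered before anyone has decided what to optimize. Jin et al. (2020) formalized this as *reward-free exploration*. An agent explores a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. It must afterwards produce an $\epsilon$-optimal policy for every reward function.

Their solution has two steps. The first mixes goal-reaching policies, so that each significant state–action pair is visited at least $1/(2SAH)$ times as often as under any policy. The second shows that the empirical model evaluates every policy accurately under every reward. This takes $\tilde O(H^5S^2A/\epsilon^2)$ episodes. They also prove that the second factor of $S$ is unavoidable, and interpret it as the price of good coverage.

The worst-case rate is now known to be $\tilde\Theta(H^3S^2A/\epsilon^2)$ (Ménard et al., 2021; Ridel and Cohen, 2026), which is $S$ times the cost of a single reward. This suggests that serving all rewards amounts to learning an accurate model, and multiplies the cost by $S$. However, the hard instances are as difficult to cover as an MDP can be, and they do not tell us whether this picture holds elsewhere. We therefore ask:

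> **Given how well an environment can be covered, what does it cost to plan for all rewards?**

**Our Contributions.** Let $C^\star\in[A,SAH]$ be the best ratio attainable in the coverage condition of Jin et al. The following rates, each multiplied by $1/\epsilon^2$, are tight up to logarithms. The episodic upper bounds also have a term $\mathrm{poly}(S,A,H)/\epsilon$.

| Source of data | Planning for all rewards | Evaluating all policies |
|---|---|---|
| Episodes, with $C^\star\le C$ | $H^3SA+H^2SC$ | $H^3S\min\{C,SA\}$ |
| Generative-model queries | $H^4SA+H^3S^2A$ | $H^4S^2A$ |

We draw three conclusions.

1. *The price is additive.* Planning for all rewards costs the single-reward rate plus $H^2SC/\epsilon^2$. This is a factor of $S$ only when $C\asymp SAH$, and it is a constant factor when $C\lesssim AH$.
2. *Uniform evaluation is a barrier.* At $C=SA$, or with a generative model, any method that evaluates all policies loses a factor $\min\{S,H\}$. This includes any sharpening of Lemma 3.6 of Jin et al.
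3. *Goal reaching is a barrier.* The $H^5$ in their main theorem improves to $H^4$ with the same algorithm. With exact goal-reaching policies, no reweighting and no planner can guarantee less.

**Technical Novelty.** The main difficulty is to show that planning escapes the lower bound for evaluation. A policy can change its value function by order $H$ at each step, so the value functions of all policies have $SH$ degrees of freedom even at the coarsest scale. In contrast, one step of reward moves the *optimal* value function by at most one.

We show that the optimal value sequence is determined to precision $\Delta$ by $SH/\Delta$ numbers. We also show that the residual has total variance $O(H\Delta)$ under every policy. The product is $SH^2$ at every scale. Chaining over scales then bounds the evaluation error of a policy in terms of its suboptimality.

**Related work.** The closest result is that of Al-Marjani et al. (2023), who use the same coverage parameter and obtain the leading term $\tilde O(H^4SC^\star/\epsilon^2)$. Ours is smaller by a factor between $H$ and $H^2$. Up to logarithms, it never exceeds the bound of Ménard et al. (2021). Both of those analyses pass through uniform evaluation. Li, Yan, Chen and Fan (2024) obtain $\tilde O(H^3SA/\epsilon^2)$ for polynomially many fixed rewards, and we borrow their log-barrier design. Chen and Zhang (2026) study finite reward collections announced in advance.

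For offline data with minimum visitation probability $d_m$, Yin et al. (2021) evaluate all deterministic policies with $\tilde O(H^3S/(d_m\epsilon^2))$ episodes. They also give a sharper bound near the empirical optimum of one fixed reward. For stationary transitions, Yin and Wang (2021) prove a reward-free bound of $\tilde O(H^2S/(d_m\epsilon^2))$. They prove an evaluation lower bound of that order for model-based estimators, and remark that non-stationarity should multiply it by $H$. We prove the extra $H$ for evaluation, against all estimators and adaptive sampling, and show that it does not multiply $S$ in planning.

Several of our tools are known. Pooling a union bound across state–action pairs appears in Jin et al. (Lemma C.2) and Al-Marjani et al. Our variance lemma is a form of the total-variance argument (Azar et al., 2013; Zhang et al., 2021), and our information lemma is a variant of Assouad's method. Our first hard family adapts those of Jin et al. and of Ridel and Cohen, with the waiting device of Domingues et al. (2021). At $C=SAH$ it recovers Ridel and Cohen's rate. Our second family follows the offline constructions of Yin et al. (2021) and Xie et al. (2021).

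## 2 Preliminaries

We consider an episodic MDP with $S,A,H\ge2$ and a fixed initial state $s_1$. A random initial state can be absorbed into one extra step. A *row* is a triple $i=(h,s,a)$. It has a next-state distribution $P_i$, and a reward function assigns it a value $r_i\in[0,1]$. The notation $\lesssim$ hides absolute constants.

Let $V^\pi=(V_h^\pi)_{h\le H+1}$ be the value functions of a Markov policy $\pi$, with $V^\pi_{H+1}=0$. Let $V^\star$ be the optimal value functions. We write $v^\pi$ and $v^\star$ for values from the initial state, and $d_i^\pi$ for the probability that $\pi$ visits row $i$.

Put $\rho_i=V_h^\star(s)-P_iV_{h+1}^\star$. The *gap* of row $i$ is $\rho_i-r_i\ge0$. Telescoping gives, for every policy,

$$\sum_i d_i^\pi\rho_i=v^\star,\qquad \sum_i d_i^\pi(\rho_i-r_i)=v^\star-v^\pi. \tag{1}$$

Given $n_i$ samples from row $i$, let $\hat P_i$ be their empirical distribution, chosen arbitrarily if $n_i=0$. Hats denote values in this model. For Markov policies, the same telescoping gives

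$$\hat v^\pi-v^\pi=\sum_i d_i^\pi(\hat P_i-P_i)\hat V_{h+1}^\pi. \tag{2}$$

**Reward-free Exploration.** The agent collects episodes without seeing rewards. With a *generative model*, it instead queries rows adaptively and receives one next state per query. We distinguish two tasks.

- *Planning:* output a map that assigns an $\epsilon$-optimal policy to every reward.
- *Uniform evaluation:* output estimates of $v^\pi$ that are $\epsilon$-accurate for every reward and every Markov policy.

In each case, all answers must be correct on a single event of probability at least $1-p$.

**Coverage.** The vectors $d^\pi$ form a polytope, each point of which is realized by a Markov policy. Let $\lambda_i=\max_\pi d_i^\pi$, which is also the largest probability of reaching $s$ at step $h$. With $0/0=0$, define

$$C^\star=\min_{\pi}\max_i\frac{\lambda_i}{d_i^\pi}.$$

The initial state forces $C^\star\ge A$. Mixing one maximizing policy per row gives $C^\star\le SAH$. If some policy visits each reachable row with probability $\Omega(1/(SA))$, then $C^\star=O(SA)$.

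We use the following result as a subroutine.

**Theorem 2.1 (Jin et al., 2020, Theorem 3.3).** *For $\delta_0,p\in(0,1)$, their exploration procedure uses $O(S^3AH^5\log^3(SAH/(p\delta_0))/\delta_0)$ episodes to find a mixture of policies. With probability at least $1-p$, its visitation probabilities $\mu$ satisfy $\lambda_i\le2SAH\mu_i$ whenever $\lambda_i\ge\delta_0$.*

## 3 Main Results

We first state the rate that can be achieved. Section 4 shows that its leading term cannot be improved beyond logarithms.

**Theorem 3.1.** *Let $\epsilon\in(0,1]$, $p\in(0,1)$ and $\iota=\log(SAH/(p\epsilon))$. There is an algorithm, not given $C^\star$, that with probability at least $1-p$ solves planning using*

$$O\left(\frac{(H^3SA+H^2SC^\star)\,\iota^3}{\epsilon^2}+\frac{S^5A^2H^8\iota^3}{\epsilon}\right)$$

*episodes.*

**Algorithm overview.** The algorithm has a parameter $\delta\asymp\epsilon/(SAH^2)$.

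1. Collect pilot data with the mixture from Theorem 2.1, and let $\tilde P$ be the empirical model. Tildes denote quantities in this model.
2. Find a Markov policy $\pi_1$ minimizing $\max_i(\tilde\lambda_i+\delta)/(\tilde d_i^\pi+\delta)$, and call the minimum $\tilde C$. Find a Markov policy $\pi_2$ maximizing $\sum_i\log(\tilde d_i^\pi+\delta)$. Both problems are convex in $\tilde d^\pi$.
3. Collect $N$ fresh episodes, each following $\pi_1$ or $\pi_2$ with equal probability, and form $\hat P$.
4. Given a reward, run any approximate planner on $\hat P$ that returns a Markov policy.

### 3.1 Exploration Phase

The two leading terms in Theorem 3.1 come from two different measures of the data.

**Definition 3.2.** A dataset is *$(\alpha,\beta,\zeta)$-covering* if there is a set $\mathcal I$ of rows, each with $n_i\ge1$, such that for every policy $\pi$,

$$\max_{i\in\mathcal I}\frac{d_i^\pi}{n_i}\le\alpha,\qquad \sum_{i\in\mathcal I}\frac{d_i^\pi}{n_i}\le\beta,\qquad \sum_{i\notin\mathcal I}d_i^\pi\le\zeta.$$

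The policy $\pi_1$ controls $\alpha$, while $\pi_2$ controls $\beta$ and $\zeta$.

**Theorem 3.3.** *Let $\delta,p\in(0,1)$. Step 1 can be run with $O(S^4AH^6\log^3(SAH/(p\delta))/\delta)$ episodes so that the following holds. Choose $N\ge8\log(4SAH/p)/\delta$, possibly depending on $\tilde C$. With probability at least $1-p$, we have $\tilde C\le3C^\star$, and the dataset of Step 3 is*

$$(24\tilde C/N,\ 24SAH/N,\ 12SAH\delta)\text{-covering}.$$

### 3.2 Planning Phase

In this subsection, the data may come from any adaptive procedure that takes at most $N$ samples per row. Put $L=\log(2SAHN/p)$.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following holds with probability at least $1-p$. Suppose that $\epsilon\in(0,1]$ and the dataset is $(\alpha,\beta,\zeta)$-covering with*

$$\beta+S\alpha\le\frac{c\epsilon^2}{H^2L^3},\qquad \zeta\le\frac{c\epsilon}{H}. \tag{3}$$

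*Then, for every reward and every Markov policy,*

$$|\hat v^\pi-v^\pi|\le\epsilon\sqrt{1+v^\star-v^\pi}. \tag{4}$$

The empirical model may misjudge a poor policy, but not by enough to make it look good. Indeed, let $\hat\pi$ be $\epsilon$-optimal in $\hat P$, and put $g=v^\star-v^{\hat\pi}$. Applying (4) to $\hat\pi$ and to an optimal policy gives

$$g\le2\epsilon+\epsilon\sqrt{1+g}\le3\epsilon+g/2,\qquad\text{so}\qquad g\le6\epsilon. \tag{5}$$

For uniform evaluation, $S\alpha$ is replaced by $SH\alpha$.

**Lemma 3.5.** *On the event of Theorem 3.4, suppose that the dataset is $(\alpha,\beta,\zeta)$-covering, with no restriction on these parameters. Put $\Gamma_0=(\beta+SH\alpha)L$. If $r$ sums to at most $b$ along every state–action sequence, then every Markov policy satisfies*

$$|\hat v^\pi-v^\pi|\lesssim\sqrt{b\,\Gamma_0\,v^\pi}+b(\Gamma_0+\zeta).$$

With $b=H$ and Theorem 3.3, uniform evaluation has leading term $\tilde O(H^3SC^\star/\epsilon^2)$. The analysis of Ménard et al. (2021) gives the alternative bound $\tilde O(H^3S^2A/\epsilon^2)$.

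### 3.3 Other Sources of Data

**Corollary 3.6.** *For $\epsilon\in(0,1]$, planning in the empirical model succeeds for all rewards, with probability at least $1-p$, given any of the following.*

- *(a) $\tilde O(H^3SA(H+S)/\epsilon^2)$ generative-model queries. For uniform evaluation, $\tilde O(H^4S^2A/\epsilon^2)$ queries suffice.*
- *(b) $\tilde O(H^2(H+S)/(d_m\epsilon^2))$ episodes of a policy that visits each reachable row with probability at least $d_m$.*
- *(c) $\tilde O(H^4S^2A/\epsilon^2+S^4AH^7/\epsilon)$ episodes of the exploration algorithm of Jin et al.*

For one reward, the minimax rates are $\tilde\Theta(H^3SA/\epsilon^2)$ episodes and $\tilde\Theta(H^4SA/\epsilon^2)$ queries (Domingues et al., 2021; Ménard et al., 2021; Li, Wei, Chi and Chen, 2024). Since an episode has $H$ transitions, a generative model saves nothing there. For all rewards, part (a) shows that it saves a factor $\min\{S,H\}$, up to logarithms.

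## 4 Lower Bound

Throughout this section, $S\ge256$, $A\ge2$, $H\ge12\log_2S$ and $\epsilon\le10^{-4}$. Algorithms may stop adaptively, may return randomized history-dependent policies, and need only succeed with probability $1/2$. Each bound concerns the expected sample size on some instance.

**Theorem 4.1.** *Let $12A\le C\le SAH$. On the class of MDPs with $C^\star\le C$:*

- *(a) Planning requires $\Omega((H^3SA+H^2SC)/\epsilon^2)$ episodes.*
- *(b) Uniform evaluation requires $\Omega(H^3S\min\{C,SA\}/\epsilon^2)$ episodes, even for deterministic policies and one reward known in advance.*

*On the class of all MDPs with a generative model, these tasks require $\Omega(H^3SA(H+S)/\epsilon^2)$ and $\Omega(H^4S^2A/\epsilon^2)$ queries, respectively.*

The next result shows that Corollary 3.6(c) is the most that goal reaching can guarantee.

**Theorem 4.2.** *There is a family of MDPs and a fixed collection of policies $\pi^{s,h}$ with the following properties. In every member of the family, $\pi^{s,h}$ maximizes the probability of reaching $s$ at step $h$. Suppose that each episode follows an adaptively chosen $\pi^{s,h}$, with a uniformly random action at $(s,h)$. Then planning from these episodes requires $\Omega(H^4S^2A/\epsilon^2)$ of them.*

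The uniform mixture of these policies satisfies the conclusion of Theorem 2.1 for every $\delta_0$. Hence no planner can do better under that coverage condition alone. The theorem uses a particular choice among optimal goal-reaching policies, and makes no claim about the iterates of a specific RL subroutine.

We outline the arguments here and prove them in Appendix B.

### 4.1 Learning Hidden Coins

A *coin family* is a set of MDPs indexed by $\theta\in\{\pm1\}^B$. Each coordinate $k$ has a row, two next states $s_k^\pm$, and a weight $w_k$. That row moves to $s_k^\pm$ with probability $w_k(1\pm\gamma\theta_k)/2$. Pairs attached to the same row are disjoint, and no other transition probability depends on $\theta$.

We call either of these two transitions a *toss* of coin $k$. Two sign vectors are *far* if they differ in at least $B/16$ coordinates.

**Lemma 4.3.** *Let $B\ge16$ and $\gamma\le1/2$. Suppose that no output is correct for two far sign vectors. Any algorithm that is correct with probability at least $1/2$ for every $\theta$ makes at least $B/(32\gamma^2)$ tosses in expectation, when $\theta$ is uniform.*

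### 4.2 Embedding the Coins

In our families, $\gamma\asymp\epsilon/H$ and an episode contains at most one toss. Lemma 4.3 therefore gives $\Omega(BH^2/\epsilon^2)$ episodes. What matters is how many coins a task can force the agent to learn at a given coverage ratio. Below, $m\lesssim S$ and $\tau\lesssim H$ are parameters.

| Family | Task | Order of $B$ | Bound on $C^\star$ | Toss probability per query |
|---|---|---|---|---|
| 1 | Planning | $m\tau AS$ | $12m\tau A$ | at most $1$ |
| 2 | Planning | $SAH$ | $3A$ | $O(1/H)$ |
| 3 | Evaluation | $mHAS$ | $6mA$ | $O(1/H)$ |

In Family 1, the agent chooses when to exit to a random leaf state. Different exit times exclude one another, so each raises the coverage ratio. In Family 3, the exit time is random, so one policy covers all exit times. A policy can still apply a different test to the leaf at each time, which forces an evaluator to learn $H$ times as many coins. Theorem 3.4 shows that rewards cannot force a planner to do the same.

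A fourth family proves Theorem 4.2. One route reaches many rare states at once, but each of them has a private route that is twice as likely to reach it. Goal-reaching policies take the private routes and almost never toss a coin.

## 5 Conclusion

The coverage ratio of Jin et al. determines the minimax surcharge for reward-free planning, namely $H^2SC/\epsilon^2$. Attaining this rate in general requires going beyond both goal-reaching exploration and uniform policy evaluation.

Our lower-order term is not optimized, so the episodic characterization is tight only for polynomially small $\epsilon$. The generative-model characterization holds for all $\epsilon\le10^{-4}$. We leave open the removal of the lower-order term, the range $\epsilon>1$, and the exact logarithmic factors.

## A Proof for Main Results

We treat planning first, because the exploration proof uses Lemma 3.5.

### A.1 Planning Phase

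Generate the data by giving each row an independent sequence of i.i.d. next states, revealed one per visit. For a sequence of functions $f=(f_h)_{h\le H+1}$ and a row $i=(h,s,a)$, define

$$e_i(f)=|(\hat P_i-P_i)f_{h+1}|,\qquad \sigma_i^2(f)=\mathrm{Var}_{P_i}(f_{h+1}),$$

$$\mathcal E^\pi(f)=\sum_{i\in\mathcal I}d_i^\pi e_i(f),\qquad \mathcal V^\pi(f)=\sum_{i\in\mathcal I}d_i^\pi\sigma_i^2(f).$$

Both $\mathcal E^\pi$ and $\sqrt{\mathcal V^\pi}$ are seminorms. The first lemma charges a union bound to $\alpha$ rather than to $\beta$.

**Lemma A.1.** *Let $\mathcal F$ be a fixed finite set of sequences with $\|f\|_\infty\le b$. With probability at least $1-q$, if the dataset is $(\alpha,\beta,\zeta)$-covering, then for all $f\in\mathcal F$ and all $\pi$,*

$$\mathcal E^\pi(f)\le\sqrt{2\Gamma\,\mathcal V^\pi(f)}+2b\Gamma,\qquad \Gamma=\beta L+2\alpha\log(e|\mathcal F|/q).$$

*Proof.* Fix $f$. Let $z_i$ be the least $z\ge0$ such that, for every $n\le N$, the mean of $f_{h+1}$ over the first $n$ samples of row $i$ is within

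$$\sqrt{2\sigma_i^2(f)(L+z)/n}+2b(L+z)/n$$

of $P_if_{h+1}$. Bernstein's inequality gives $\Pr(z_i>t)\le2Ne^{-L-t}\le e^{-t}/(SAH)$ for $t\ge0$. Integrating the tail yields $\mathbb Ee^{z_i/2}\le1+1/(SAH)$.

The $z_i$ are independent, so $\mathbb E\exp(\frac12\sum_iz_i)\le e$. By Markov's inequality and a union bound, with probability at least $1-q$ every $f\in\mathcal F$ has $\sum_iz_i\le2\log(e|\mathcal F|/q)$. This event does not involve the counts or $\mathcal I$. On it,

$$\sum_{i\in\mathcal I}d_i^\pi\frac{L+z_i}{n_i}\le\beta L+\alpha\sum_iz_i\le\Gamma.$$

Sum the deviation bounds with weights $d_i^\pi$ and apply Cauchy–Schwarz. ∎

Apply the lemma to all sequences with values in $[-1,1]\cap N^{-1}\mathbb Z$, taking $q=p/(H+1)$. There are $(2N+1)^{S(H+1)}$ of them, so $\Gamma\lesssim\Gamma_0$. Since $\sum_{i\in\mathcal I}d_i^\pi/N\le\beta$, a rounding error $f'$ with $\|f'\|_\infty\le1/N$ has $\mathcal E^\pi(f')\le2\beta$ and $\mathcal V^\pi(f')\le\beta$. By rounding and homogeneity, the same event gives

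$$\mathcal E^\pi(f)\lesssim\sqrt{\Gamma_0\mathcal V^\pi(f)}+\Gamma_0\|f\|_\infty\qquad\text{for all }f\text{ and }\pi. \tag{6}$$

**Lemma A.2.** *Let $\|W\|_\infty\le b$, $W_{H+1}=0$ and $u_i\ge0$. Suppose that $|W_h(s)-P_iW_{h+1}|\le u_i$ whenever $d_i^\pi>0$. Then*

$$\mathcal V^\pi(W)\le2b\sum_id_i^\pi u_i.$$

*If $W\ge0$, the one-sided hypothesis $W_h(s)-P_iW_{h+1}\le u_i$ suffices.*

*Proof.* Extend the sum to all rows and shift the time index:

$$\mathcal V^\pi(W)\le\sum_id_i^\pi\big[P_i(W_{h+1}^2)-(P_iW_{h+1})^2\big]\le\sum_id_i^\pi\big[W_h(s)^2-(P_iW_{h+1})^2\big].$$

Factor each difference of squares. The factor $W_h(s)+P_iW_{h+1}$ has magnitude at most $2b$, and it is nonnegative when $W\ge0$. ∎

We now approximate the optimal value functions. For an integer $\Delta\ge1$, call $h\in[H]$ a *checkpoint* if $\Delta$ divides $H+1-h$. Set $U^\Delta_{H+1}=0$ and

$$U_h^\Delta(s)=\begin{cases}\Delta\lfloor V_h^\star(s)/\Delta\rfloor&\text{at a checkpoint},\\[2pt] \max_aP_{h,s,a}U_{h+1}^\Delta&\text{otherwise}.\end{cases}$$

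Between checkpoints, this recursion uses the true transitions and no reward.

**Lemma A.3.** *As the reward varies, $U^\Delta$ takes at most $(H+1)^{SH/\Delta}$ values. For every reward and every policy,*

$$0\le V^\star-U^\Delta\le2\Delta,\qquad \mathcal V^\pi(V^\star-U^\Delta)\le12H\Delta.$$

*Proof.* There are at most $H/\Delta$ checkpoints. Their entries determine $U^\Delta$, and each entry has at most $H+1$ possible values. This proves the count.

Put $W=V^\star-U^\Delta$. At checkpoints and at step $H+1$, we have $0\le W_h<\Delta$. At other steps, the Bellman equation gives $0\le W_h\le1+\max_sW_{h+1}(s)$ by backward induction. At most $\Delta-1$ such steps are consecutive, so $0\le W\le2\Delta$.

Away from checkpoints, $U_h^\Delta(s)\ge P_iU_{h+1}^\Delta$ for every action. Hence $W_h(s)-P_iW_{h+1}\le\rho_i$. At a checkpoint, this difference is at most $2\Delta$. By (1), these bounds have total expectation at most $v^\star+2\Delta\cdot H/\Delta\le3H$. Apply the one-sided form of Lemma A.2 with $b=2\Delta$. ∎

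**Proof of Theorem 3.4.** Put $\kappa=H^2(\beta+S\alpha)L$, so that $\Gamma_0\le\kappa/H$. Since $U^\Delta=0$ for $\Delta>H$,

$$U^1=\sum_{\Delta\in\{1,2,4,\dots\},\ \Delta\le H}D^\Delta,\qquad D^\Delta=U^\Delta-U^{2\Delta}.$$

Lemma A.3 gives $\|D^\Delta\|_\infty\le4\Delta$ and $\mathcal V^\pi(D^\Delta)\le72H\Delta$. As the reward varies, $D^\Delta$ ranges over a nonrandom set of size at most $(H+1)^{2SH/\Delta}$.

Apply Lemma A.1 to each of these sets with $q=p/(H+1)$. These events and (6) hold together with probability at least $1-p$. At scale $\Delta$,

$$\Delta\Gamma\lesssim(\Delta\beta+SH\alpha)L\le\kappa/H,\qquad\text{so}\qquad \mathcal E^\pi(D^\Delta)\lesssim\sqrt\kappa+\kappa/H.$$

The number of scales is both $O(L)$ and at most $H$. Thus, for all rewards and policies,

$$\mathcal E^\pi(U^1)\lesssim L\sqrt\kappa+\kappa. \tag{7}$$

Now fix a reward and a deterministic Markov policy $\pi$. Put $g=v^\star-v^\pi$ and $E=\sum_id_i^\pi e_i(\hat V^\pi)$, with the sum taken over all rows. By (2), $|\hat v^\pi-v^\pi|\le E$. On the rows that $\pi$ uses, $W=\hat V^\pi-V^\star$ satisfies

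$$W_h(s)-P_iW_{h+1}=(\hat P_i-P_i)\hat V^\pi_{h+1}-(\rho_i-r_i).$$

Lemma A.2 and (1) give $\mathcal V^\pi(W)\le2H(E+g)$. Combining this with Lemma A.3 at $\Delta=1$,

$$\mathcal V^\pi(\hat V^\pi-U^1)\lesssim H(1+g+E).$$

Rows outside $\mathcal I$ contribute at most $H\zeta$ to $E$. Therefore (6) and (7) imply

$$E\le\mathcal E^\pi(U^1)+\mathcal E^\pi(\hat V^\pi-U^1)+H\zeta\lesssim L\sqrt\kappa+\kappa+H\zeta+\sqrt{\kappa(1+g+E)}.$$

Solving for $E$ gives $E\lesssim L\sqrt\kappa+\kappa+H\zeta+\sqrt{\kappa g}$. Condition (3) says that $\kappa\le c\epsilon^2/L^2$ and $H\zeta\le c\epsilon$. For small enough $c$, this proves (4) for deterministic policies.

A randomized Markov policy can draw its action for every $(s,h)$ in advance. It is then the same mixture of deterministic policies in both models, and (4) follows by Jensen's inequality. ∎

**Proof of Lemma 3.5.** Take $\pi$ deterministic and define $E$ as above. We have $0\le\hat V^\pi\le b$. On the rows that $\pi$ uses,

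$$\hat V_h^\pi(s)-P_i\hat V^\pi_{h+1}\le r_i+e_i(\hat V^\pi).$$

Lemma A.2 gives $\mathcal V^\pi(\hat V^\pi)\le2b(v^\pi+E)$. By (6),

$$E\lesssim\sqrt{b\Gamma_0(v^\pi+E)}+b(\Gamma_0+\zeta).$$

Solve for $E$ and extend to randomized policies as before. ∎

### A.2 Exploration Phase

In $N$ independent episodes with visitation probabilities $\mu$, the Chernoff bound gives

$$\Pr(n_i<N\mu_i/2)\le e^{-N\mu_i/8}. \tag{8}$$

**Lemma A.4.** *Suppose that $\mu$ satisfies the conclusion of Theorem 2.1 and $N\ge16SAH\log(SAH/p)/\delta_0$. With probability at least $1-p$, the dataset is $(4SAH/N,\ 4S^2AH^2/N,\ SH\delta_0)$-covering.*

*Proof.* Take $\mathcal I=\{i:\lambda_i\ge\delta_0\}$. By (8) and a union bound, $n_i\ge N\lambda_i/(4SAH)$ throughout $\mathcal I$. For each of the $SH$ pairs $(s,h)$, the number $\lambda_{h,s,a}$ does not depend on $a$ and is at least $\sum_ad^\pi_{h,s,a}$. All three bounds follow. ∎

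**Proof of Theorem 3.3.** We use four events, each with failure probability $p/4$. Apply Theorem 2.1 with $\delta_0=c_1\delta/(SH)$. Then collect

$$N_1=\lceil c_2S^2AH^2\log(SAH/(p\delta))/\delta\rceil$$

pilot episodes. The total cost is as claimed. By Lemma A.4, choosing $c_1$ small and then $c_2$ large makes $\Gamma_0+\zeta$ an arbitrarily small constant multiple of $\delta$.

Apply Lemma 3.5 to the reward that indicates row $i$, with $b=1$. By the AM–GM inequality, all rows and Markov policies satisfy

$$\tfrac12(d_i^\pi+\delta)\le\tilde d_i^\pi+\delta\le\tfrac32(d_i^\pi+\delta).$$

The same comparison holds between $\lambda_i$ and $\tilde\lambda_i$. Hence a ratio of two such quantities changes by a factor of at most $3$ between the models. Testing the policy that attains $C^\star$ gives $\tilde C\le3C^\star$.

First-order optimality of $\pi_2$ gives

$$\sum_i\frac{\tilde d_i^\pi+\delta}{\tilde d_i^{\pi_2}+\delta}\le SAH\qquad\text{for every }\pi.$$

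Let $\mu=(d^{\pi_1}+d^{\pi_2})/2$. Changing models costs a factor $3$ and mixing costs a factor $2$, so for every $\pi$,

$$\max_i\frac{d_i^\pi}{\mu_i+\delta}\le6\tilde C,\qquad \sum_i\frac{d_i^\pi}{\mu_i+\delta}\le6SAH.$$

Take $\mathcal I=\{i:\mu_i\ge\delta\}$. The second inequality gives $\sum_{i\notin\mathcal I}d_i^\pi\le12SAH\delta$. Conditionally on the pilot data, (8) gives $n_i\ge N(\mu_i+\delta)/4$ throughout $\mathcal I$. This proves the other two bounds. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.6

For Theorem 3.1, take

$$\delta=\frac{c_3\epsilon}{SAH^2},\qquad N=\left\lceil\frac{c_4(H^3SA+H^2S\tilde C)\iota^3}{\epsilon^2}\right\rceil.$$

The coverage ratio of $\tilde P$ is at most $SAH$, so $\tilde C\le SAH$ and $L=O(\iota+\log c_4)$. For small $c_3$ and large $c_4$, Theorem 3.3 implies (3) at accuracy $\epsilon/6$. Apply Theorem 3.4 conditionally on the pilot data, giving each theorem failure probability $p/2$. By (5), any $\epsilon/6$-accurate planner then succeeds for all rewards.

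For Corollary 3.6(a), query each row $n$ times. The data are $(1/n,H/n,0)$-covering, so Theorem 3.4 and Lemma 3.5 give the two claims. For (b), inequality (8) shows that the data are $(2/(Nd_m),2H/(Nd_m),0)$-covering. For (c), use Lemma A.4 with $\delta_0\asymp\epsilon/(SH^2)$, which gives $\beta+S\alpha\le8S^2AH^2/N$. ∎

## B Proof of Lower Bound

### B.1 Proof of Lemma 4.3

Draw $\theta$ uniformly, and include the algorithm's random seed in the transcript. The likelihood of a transcript is a factor independent of $\theta$, times $1+\gamma\theta_k\xi$ for each toss of a coin $k$ with outcome $\xi\in\{\pm1\}$. The posterior is therefore a product distribution. Let $y_k$ be the posterior mean of $\theta_k$.

Draw $\theta'$ independently from the final posterior. If $Q$ is the posterior probability that the output is correct, then the output is correct for both $\theta$ and $\theta'$ with probability $\mathbb EQ^2\ge1/4$. In that case the two vectors are not far, so $R=\langle\theta,\theta'\rangle/B$ exceeds $7/8$. Conditional independence gives

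$$\frac{49}{256}\le\mathbb ER^2\le\frac1B+\mathbb E\Big(\frac1B\sum_ky_k^2\Big)^2\le\frac1{16}+\frac1B\,\mathbb E\sum_ky_k^2.$$

Hence $\mathbb E\sum_ky_k^2\ge B/8$.

During the interaction, $y_k$ is a bounded martingale started at zero. It moves only when coin $k$ is tossed, and then by

$$\left|\frac{\gamma\xi(1-y_k^2)}{1+\gamma\xi y_k}\right|\le2\gamma.$$

Martingale increments are orthogonal, so $\mathbb E\sum_ky_k^2$ is at most $4\gamma^2$ times the expected number of tosses. ∎

### B.2 Proof of Theorem 4.1

Let $M$ be the largest power of two not exceeding $S/8$, and put

$$K=M/2\ge16,\qquad T=\lfloor H/6\rfloor,\qquad \gamma=1000\epsilon/T.$$

Then $T\gamma\le1/10$ and $(1-1/T)^T\ge1/4$. We call steps $3T+1,\dots,4T$ the *window*, and the last $T$ steps the *payout period*.

Each MDP starts at the root of a complete binary tree with $m\le M$ terminal nodes, called *gates*. Unless stated otherwise, action $1$ moves left and all other actions move right. The agent reaches a gate by step $T+1$. It stays there except for the transitions specified below, which occur during the window.

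The other states are at most $2K$ *leaves* and two absorbing states $\oplus$ and $\ominus$. Unreachable states bring the total to $S$. The *balanced* action distribution gives action $1$ probability $1/2$ and splits the rest evenly, so every action has probability at least $1/(2A)$.

**Family 1.** Fix $\tau\le T$. In the first $\tau$ steps of the window, action $a\ge2$ at gate $x$ moves to the absorbing leaf $(j,\pm)$, for $j\in[K]$, with probability

$$\frac{1\pm\gamma\theta_{h,x,a,j}}{2K}.$$

Action $1$ waits. There are $B=m\tau(A-1)K$ coins.

*Coverage.* Choose uniformly among the $\tau$ exit times and the option of never exiting. Use a uniform exit action, and play the balanced distribution wherever the action is not thereby prescribed. Every reachable row of the tree, including the gates, has probability at least $1/(2m(\tau+1)A)$. A reachable leaf has probability at least $(1-\gamma)/(2K(\tau+1))$, against a maximum of $(1+\gamma)/(2K)$. Thus $C^\star\le12m\tau A$.

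*Far vectors have no common solution.* If $\theta$ and $\theta'$ are far, they differ on at least $K/16$ coins of some row $i$. Let $\theta_i,\theta_i'$ be their restrictions to that row, and put $\nu=(\theta_i-\theta_i')/2$. Consider the following reward.

- During the payout period, give $(1\pm\nu_j)/2$ at leaf $(j,\pm)$ and $1/2$ at every gate.
- Give $1$ on row $i$, and $1$ at every gate at step $4T+1$.

Never exiting earns $1+T/2$. Exiting through row $i$ earns $1+T/2+G$ under $\theta$ and $1+T/2-G$ under $\theta'$, where

$$G=\frac{T\gamma\|\nu\|_1}{2K}\in\Big[\frac{T\gamma}{32},\frac{T\gamma}{2}\Big].$$

Any other exit earns at most $T/2+T\gamma/2$. For each of these options, the suboptimalities in the two MDPs sum to at least $G$. A policy chooses its option before seeing a toss, so the choice has the same law in both MDPs. Since $G>2\epsilon$, no policy is $\epsilon$-optimal in both.

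**Family 2.** Take $m=M$, and let the tree be descended uniformly at random, whatever the actions. During the window, action $a$ at gate $x$ moves to $\oplus$ and $\ominus$ with respective probabilities

$$\frac{1\pm\gamma\theta_{h,x,a}}{2T},$$

where $\theta_{h,x,1}=0$ is fixed. There are $B=MT(A-1)$ coins.

*Coverage.* The policy changes each state probability by a factor of at most $3$. Uniform actions give $C^\star\le3A$.

*Far vectors have no common solution.* For some $a\ge2$, two far vectors disagree at $MT/16$ or more pairs $(h,x)$. Give reward $1$ at $\oplus$ during the payout period. Also give reward $1$ for playing action $1$ or $a$ at a gate during the window.

The probability of staying at a gate does not depend on the action. Up to a term common to all actions, the optimal action value of $a'$ is therefore $r_{h,x,a'}+\gamma\theta_{h,x,a'}/2$. At a disagreeing pair, the gaps of any action in the two MDPs sum to at least $\gamma/2$.

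Each such pair is reached with probability at least $1/(4M)$. A policy's visitation probabilities for gate rows do not depend on $\theta$. By (1), its two suboptimalities sum to at least

$$\frac{MT}{16}\cdot\frac1{4M}\cdot\frac\gamma2=\frac{T\gamma}{128}>2\epsilon.$$

**Family 3.** During the window, every action $a$ at gate $x$ moves to leaf $(j,\pm)$ with probability

$$\frac{1\pm\gamma\theta_{h,x,a,j}}{2KT}.$$

From a leaf, action $1$ leads to $\oplus$ and every other action leads to $\ominus$. There are $B=mTAK$ coins. The single reward function pays $1$ at $\oplus$ during the payout period.

*Coverage.* The law of the exit time does not depend on the policy. Under balanced actions, the ratio of maximum to actual state probability is at most $m$ in the tree, at most $3$ at the leaves, and at most $2$ at $\oplus$ and $\ominus$. Thus $C^\star\le6mA$.

*Far vectors have no common evaluation.* For some $(x,a)$, two far vectors disagree on at least $TK/16$ coins. Let $\pi$ walk to $x$ and play $a$ throughout the window. On exiting at step $h$ to leaf $(j,\xi)$, let it choose $\oplus$ exactly when $\xi=\theta_{h,x,a,j}$. This policy is deterministic and Markov.

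Each coin of $(x,a)$ is tossed with probability at least $1/(4KT)$, the same in both MDPs. Given a toss of a disagreeing coin, $\pi$ reaches $\oplus$ with probability $(1+\gamma)/2$ under $\theta$ and $(1-\gamma)/2$ under $\theta'$. The other coins contribute equally in both. The two values of $\pi$ thus differ by at least $T\gamma/64>2\epsilon$.

**Concluding the proof.** Let $m$ be the largest power of two not exceeding $\min\{M,C/(12A)\}$, and let $\tau=\min\{T,\lfloor C/(12mA)\rfloor\}$. All three families then have $C^\star\le C$. Moreover, $mA\gtrsim\min\{C,SA\}$ and $m\tau A\gtrsim C$. Their numbers of coins are therefore

$$\Omega(SC),\qquad\Omega(SAH),\qquad\Omega(SH\min\{C,SA\}).$$

An episode contains at most one toss, and $\gamma^{-2}\asymp H^2/\epsilon^2$. Lemma 4.3 gives (a) from Families 1 and 2, and (b) from Family 3.

For the generative model, take $m=M$ and $\tau=T$. Family 1 requires $\Omega(H^3S^2A/\epsilon^2)$ queries. In Families 2 and 3, a query produces a toss with conditional probability at most $1/T$. They therefore require $\Omega(H^4SA/\epsilon^2)$ and $\Omega(H^4S^2A/\epsilon^2)$ queries, respectively. ∎

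### B.3 Proof of Theorem 4.2

Keep the parameters above and take $m=M$. Designate $K+3$ terminal nodes of the tree as gates $x_0,x_1,\dots,x_K$ and the absorbing states $\oplus,\ominus$. The other terminal nodes are also absorbing. There are $K$ leaves.

During the window, action $1$ at a gate waits, and any other action *opens* it.

- Opening $x_0$ moves to each leaf with probability $1/(KT)$.
- Opening $x_j$, for $j\ge1$, moves to leaf $j$ with probability $2/(KT)$.

With the remaining probability, the agent stays at the gate. At leaf $j$, entered from window step $h$, action $a$ leads to $\oplus$ and $\ominus$ with probabilities $(1\pm\gamma\theta_{h,j,a})/2$, where $\theta_{h,j,1}=0$. There are $B=TK(A-1)$ coins.

*Goal-reaching policies rarely toss a coin.* To reach a node of the tree at a given step, walk to it and wait. This succeeds with probability one whenever the goal is reachable. To reach leaf $j$ at step $h+1$, walk to $x_j$ and open it at step $h$ only. This is optimal, since no row leads to that leaf with probability above $2/(KT)$. In all other situations, including unreachable goals, play action $1$.

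These policies do not depend on $\theta$. After the action at the goal is randomized, a toss is possible only if the goal is a leaf and is reached. Each episode therefore contains a toss with conditional probability at most $2/(KT)$.

*Far vectors have no common solution.* For some $a\ge2$, two far vectors disagree at $TK/16$ or more pairs $(h,j)$. Give reward $1$ in three cases:

- at $x_0$ in steps $T+1,\dots,3T$;
- for playing action $1$ or $a$ at a leaf;
- at $\oplus$ during the payout period.

Call an action a *deviation* if it leaves the path to $x_0$, or waits at $x_0$ during the window. Leaving the path has gap at least $2T-(T+1)\ge1$. To bound the gap of waiting, note that a reachable leaf has optimal value between $1+T/2$ and $1.05+T/2$. The probability of ever exiting $x_0$ is at most $3/4$. Waiting therefore has gap at least

$$\frac1T\Big(1+\frac T2-\frac34\Big(1.05+\frac T2\Big)\Big)\ge\frac18.$$

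By (1), an $\epsilon$-optimal policy deviates with probability at most $8\epsilon$.

A policy that never deviates reaches a disagreeing pair with probability at least $1/64$. By coupling, an $\epsilon$-optimal policy does so with probability at least $1/64-8\epsilon\ge1/128$. At such a pair, the gaps of any action in the two MDPs sum to at least $T\gamma/2$. The visitation probabilities of leaf rows do not depend on $\theta$. Hence a policy that was $\epsilon$-optimal in both MDPs would have suboptimalities summing to at least $T\gamma/256>2\epsilon$, a contradiction.

Lemma 4.3 now shows that the expected number of episodes is at least

$$\frac{KT}{2}\cdot\frac{TK(A-1)}{32\gamma^2}=\Omega\left(\frac{H^4S^2A}{\epsilon^2}\right).\qquad∎$$
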